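# Topological features of log-concave distributions: sharp dimension-free exponents for loops and cavities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Vietoris–Rips persistence of $N$ independent points drawn from a log-concave density on $\mathbb R^m$. Whatever the dimension and the covariance matrix, the expected number of loops is at most $N^{3/2}$ and the expected number of cavities is at most $N^2$, up to powers of $\log N$. The mean $L^1$-norms of the corresponding persistence landscapes obey the same bounds multiplied by the second largest eigenvalue of the covariance matrix, and there are analogous bounds for all $p$-norms. The uniform distribution on a ball of dimension at least $(\log N)^4$ attains both exponents. For loops, we also quantify the reduction caused by a dominant principal component. The proof combines a Steiner symmetrization of relative entropy with the positive definiteness of the Gaussian kernel.

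**Keywords:** topological data analysis, persistence landscape, log-concave distribution, relative neighborhood graph, high dimension

## 1. Introduction

Norms of the persistence landscapes of Bubenik (2015) are a common way to measure how much topology a data set contains; see Gidea and Katz (2018) for their use in finance. To interpret such a measurement, one must know how much topology is produced by sampling alone, when the distribution has no holes or clusters. Since data sets often have many coordinates, the answer should not depend on their number.

Aromi, Katz and Vives (2021) gave bounds of this kind. Consider the landscape $\Lambda$ of the loops of $N$ independent points with covariance matrix $\Sigma$, whose eigenvalues are $\theta_1\ge\dots\ge\theta_m$. Their Proposition 4 bounds $\mathrm E\|\Lambda\|_p$ by about $2^NN(\operatorname{Tr}\Sigma)^{(p+1)/2p}$. Their Theorem 7 bounds $\mathrm E\|\Lambda\|_1$ by about $4^NN\theta_2$ in the plane, and their Remark 9 asserts this in every dimension. The exponential factors come from a rough count of loops. Their simulations use normal and Gamma distributions, all of them log-concave. This raises the question of the true dimension-free factor for such distributions.

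Earlier work mostly fixes either $m$ or $N$. For fixed $m$, the first Betti number of a Vietoris–Rips complex is $O(N)$ (Goff, 2011). In general position the same holds for the number of loops in the whole diagram, through its link with the relative neighborhood graph; see Toussaint (1980) and Koyama et al. (2026). The constants are exponential in $m$, so these bounds say nothing once $m$ exceeds a multiple of $\log N$. The laws of large numbers of Divol and Polonik (2019) also have $m$ fixed. Hiraoka et al. (2024) fix $N$ and let $m$ grow. Balitskiy et al. (2024) bound the lengths of individual bars by widths of the cloud. Each bar of degree $r$ is created by its own $r$-simplex, so there are at most $N^{r+1}$ such bars. We know of no published dimension-free bound with a smaller exponent for general log-concave samples.

We determine the optimal exponents in degrees one and two. For every log-concave density in every dimension $m\ge2$, we prove that

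$$
\mathrm E(\text{number of loops})\le CN^{3/2}(\log N)^{9/2},\qquad 
\mathrm E(\text{number of cavities})\le CN^{2}(\log N)^{8},
$$

and that the landscape of loops satisfies

$$
\mathrm E\|\Lambda\|_p\le CN^{3/2}(\log N)^{9}\,\theta_2^{\frac{p+1}{2p}} .
$$

The constants are absolute. None of these powers of $N$ can be lowered, even if $\theta_2$ is replaced by $\operatorname{Tr}\Sigma$. In degrees $r\ge3$ we obtain the exponent $r$, which we do not claim to be optimal.

The exponents $3/2$ and $2$ are those of the random clique complex, whose edges are independent (Kahle, 2009). Thus no log-concave geometry creates polynomially more loops or cavities than independent random distances do. Without log-concavity, the number of loops can be quadratic.

The proof rests on a geometric estimate, Theorem 6. For independent $X,Y$ from a log-concave distribution, consider the set of points within distance $|X-Y|$ of both. The probability that this set has mass at most $\varepsilon$ is at most $\sqrt\varepsilon$, up to logarithms.

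Section 2 fixes notation and states the results that we quote. Section 3 proves the upper bounds, and Section 4 shows that they are attained. Section 5 lists what remains open.

## 2. Background

Throughout, $\mu$ is a probability measure on $\mathbb R^m$, $m\ge2$, with a log-concave density $f$. The points $X_1,\dots,X_N$ are independent with law $\mu$, with $N\ge4$, and $L=\log N$. The letters $C,c$ denote positive constants that depend only on the degree $r$, or on the integer $k$ introduced below. Balls $B(x,t)$ are closed and Euclidean.

### 2.1 Bars and landscapes

The Vietoris–Rips complex at scale $t$ consists of the subsets of the sample with diameter at most $t$. Homology is taken over any field. For $r\ge1$, let $n_r$ be the number of bars $[b,d)$ of positive length in degree $r$, and let $\ell_r$ be the largest length, or zero if there is no bar. Bars of degree one are *loops*, and bars of degree two are *cavities*.

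Each bar defines a tent function $t\mapsto\max\{0,\min(t-b,d-t)\}$. Let $\lambda_j(t)$ be the $j$-th largest of the tent values at $t$. The landscape is $\Lambda_r=(\lambda_j)_{j\ge1}$. Following Aromi et al. (2021), we set $\|\Lambda_r\|_p=\sum_j\|\lambda_j\|_p$ for $1\le p<\infty$. For $p=1$ this is Bubenik's norm.

At most $n_r$ of the $\lambda_j$ are nonzero, and $\sum_j\|\lambda_j\|_p^p$ is the sum of the $p$-th powers of the norms of the tents. Hölder's inequality therefore gives

$$
\|\Lambda_r\|_p\le n_r\,\ell_r^{1+1/p}. \tag{1}
$$

Conversely, if $n$ bars contain a common interval of length $h$, then $\lambda_1,\dots,\lambda_n$ all dominate the tent of that interval, so

$$
\|\Lambda_r\|_p\ge \tfrac14\,n\,h^{1+1/p}. \tag{2}
$$

### 2.2 Log-concavity and entropy

We write $\mathrm{KL}(\cdot\,\|\,\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. We use the chain rule, the data processing inequality, and the bound $I(Y;Z)\le \mathrm{KL}(\mathrm{law}(Y,Z)\,\|\,\mu\otimes\mu)$. We also use Gibbs' inequality

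$$
\log\int F\,dP\ \ge\ \int\log F\,dP'-\mathrm{KL}(P'\|P). \tag{3}
$$

The following results are quoted from the literature.

**(A)** Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973). In particular, marginals and differences of independent log-concave vectors are log-concave.

**(B)** Let $Q$ be a nonzero polynomial of degree at most two, evaluated at a random vector with a log-concave density. Then, for $q\ge2$ and $t>0$,
$$\|Q\|_{L^q}\le Cq^2\|Q\|_{L^2},\qquad \mathrm P\big(|Q|\le t\|Q\|_{L^2}\big)\le C\sqrt t ,$$
with $C$ absolute (Carbery and Wright, 2001, Theorems 7 and 8).

**(C)** Let $\nu$ be a probability measure with a log-concave density. Let $(U_0,U_1)$ be the optimal coupling, for quadratic cost, of two compactly supported densities $\nu_0,\nu_1$. Then
$$\mathrm{KL}\big(\mathrm{law}(\tfrac{U_0+U_1}2)\,\|\,\nu\big)\le\tfrac12\mathrm{KL}(\nu_0\|\nu)+\tfrac12\mathrm{KL}(\nu_1\|\nu).$$
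This is displacement convexity (McCann, 1997). Optimal couplings can be chosen to depend measurably on a parameter (Villani, 2009, Corollary 5.22).

**(D)** If $\zeta\in\mathbb R^j$ is log-concave with mean zero and identity covariance, then $\operatorname{Var}|\zeta|^2\le Cj$ with $C$ absolute. This is the thin-shell theorem of Klartag and Lehec (2025). We need it only for the lengths of bars and for Theorem 11.

**(E)** A real log-concave variable $s$ with variance $\theta$ has density at most $\theta^{-1/2}$, and $\mathrm P(|s-\mathrm Es|>t\sqrt\theta)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

## 3. Average number of bars and average values of norms

We first express the number of bars through the mass of certain intersections of balls. We then show that this mass is rarely small, and finally bring in the covariance matrix.

### 3.1 Bars and empty lenses

**Definition 1** *For $x=(x_1,\dots,x_k)$, let $\delta(x)=\max_{i,j}|x_i-x_j|$. The lens of $x$ is $\bigcap_iB(x_i,\delta(x))$, and $W_k(x)$ is its $\mu$-measure. When no argument is shown, $W_k$ is evaluated at $k$ independent points with law $\mu$.*

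Let $e_N$ be the number of pairs of sample points whose lens contains no other sample point. These pairs are the edges of the relative neighborhood graph. The first part of the next proposition is known; see Koyama et al. (2026). The second is a standard pairing argument, as in Kahle (2009) and Bauer (2021).

**Proposition 2** *Almost surely $n_1=e_N-(N-1)$. For $r\ge2$,*
$$\mathrm En_r\le N^r\sum_{j=1}^N\mathrm E(1-W_{r+1})^{\max(j-3,0)} .$$

**Proof** Almost surely all distances are distinct. Fix an edge $e$ of length $t$. Let $K'$ be the complex at scale $t$, and $K$ the complex just before $t$. Let $K_e$ be the complex at scale $t$ on the other sample points in the lens of $e$.

The simplices of $K'\setminus K$ are the sets $e\cup\tau$, where $\tau$ is empty or belongs to $K_e$. Hence $H_r(K',K)\cong\widetilde H_{r-2}(K_e)$. By the exact sequence of the pair, the number of bars born at $t$ is at most the dimension of this space.

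For $r=1$, the dimension is one if $K_e$ has no vertices and zero otherwise. In the first case, $e$ either creates a loop or joins two components. In the second it does neither. Components are joined exactly $N-1$ times, which proves the first assertion.

Let $r\ge2$. Call an $(r-2)$-simplex $\tau$ of $K_e$ *covered* if $\tau\cup\{v\}\in K_e$ for a vertex $v$ whose index is smaller than every index in $\tau$. Choose one such $v$ for each covered $\tau$. The boundary of $\tau\cup\{v\}$ is $\pm\tau$ plus simplices with a smaller least index. These boundaries are therefore linearly independent, and $\dim\widetilde H_{r-2}(K_e)$ is at most the number of uncovered $(r-2)$-simplices.

Suppose that $\tau$ is uncovered and has least index $j$. Then the lens of $e\cup\tau$ misses all points outside $e$ with index below $j$, and there are at least $j-3$ of them. For each $j$, there are at most $N^2\cdot N^{r-2}$ choices for the indices of $e$ and the remaining indices of $\tau$. Taking expectations completes the proof. ∎

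### 3.2 Two properties of self-couplings

A *self-coupling* of a random vector $Y$ is a pair $(Z_1,Z_2)$ in which each member has the law of $Y$. The next proposition turns a coupling of two different laws into a self-coupling of one of them. It controls the distance and the information at the same time, which is what gives the sharp exponents.

**Proposition 3** *Let $(X,Y)$ be a bounded pair of random vectors with $\kappa=\mathrm{KL}(\mathrm{law}(X,Y)\,\|\,\mu\otimes\mu)<\infty$. Then at least one of $X$ and $Y$ has a self-coupling $(Z_1,Z_2)$ with*
$$I(Z_1;Z_2)\le\kappa,\qquad \mathrm E|Z_1-Z_2|^2\le \mathrm E|X-Y|^2 .$$

**Proof** Put $M=(X+Y)/2$ and $H=(X-Y)/2$. Under $\mu\otimes\mu$, the conditional law $\nu_z$ of $H$ given $M=z$ has density proportional to $f(z+h)f(z-h)$. This density is log-concave and even in $h$. Let $\pi_z$ be the conditional law of $H$ for the given pair. By the chain rule,
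$$\kappa=\kappa_0+\mathrm E\,\mathrm{KL}(\pi_M\|\nu_M),$$
where $\kappa_0$ is the relative entropy of the two laws of $M$.

Construct $H'$ so that, given $M$, the pair $(H,-H')$ is the optimal coupling of $\pi_M$ and its reflection in the origin. Thus $(M,H')$ has the law of $(M,H)$. Define
$$S=\frac{H-H'}2,\qquad V=\frac{H+H'}2,\qquad P_1=M+S,\qquad P_2=M-S .$$
Since $\nu_M$ is even, reflecting $\pi_M$ does not change its relative entropy. By (C), the conditional law of $S$ has relative entropy at most $\mathrm{KL}(\pi_M\|\nu_M)$ with respect to $\nu_M$. The chain rule now yields
$$I(P_1;P_2)\le \mathrm{KL}(\mathrm{law}(P_1,P_2)\,\|\,\mu\otimes\mu)\le\kappa .$$

The vectors $P_1+V=M+H$ and $P_2+V=M+H'$ have the law of $X$. The vectors $P_1-V=M-H'$ and $P_2-V=M-H$ have the law of $Y$.

Given $(P_1,P_2)$, draw $V_1$ and $V_2$ independently, taking $V_i$ from the conditional law of $V$ given $P_i$ alone. Then $(P_i,V_i)$ has the law of $(P_i,V)$. Consequently,
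$$(P_1+V_1,\;P_2+V_2)\qquad\text{and}\qquad(P_1-V_1,\;P_2-V_2)$$
are self-couplings of $X$ and of $Y$, respectively. By data processing, each has mutual information at most $I(P_1;P_2)\le\kappa$.

By the parallelogram law, their mean squared distances add up to
$$2\mathrm E|P_1-P_2|^2+2\mathrm E|V_1-V_2|^2\le 8\mathrm E|S|^2+8\mathrm E|V|^2=8\mathrm E|H|^2=2\mathrm E|X-Y|^2 .$$
One of the two is therefore at most $\mathrm E|X-Y|^2$. ∎

The second property shows that a good self-coupling remains useful after arbitrary conditioning. It is a dual form of the convexity of the Sinkhorn negentropy, due to Feydy et al. (2019).

**Proposition 4** *Let $(U,Y)$ be a random pair with $Y\in\mathbb R^m$ bounded, and let $\widehat Y$ be a conditionally independent copy of $Y$ given $U$. Let $w(U,Y)>0$ be bounded, with integrable logarithm. For every $b\ge0$ and every self-coupling $(Z_1,Z_2)$ of $Y$,*
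$$\log \mathrm E\Big[w(U,Y)\,w(U,\widehat Y)\,e^{-b|Y-\widehat Y|^2}\Big]\ \ge\ 2\,\mathrm E\log w(U,Y)-b\,\mathrm E|Z_1-Z_2|^2-I(Z_1;Z_2).$$

**Proof** The Gaussian kernel is positive definite. Hence $e^{-b|y-y'|^2}=\langle\Phi(y),\Phi(y')\rangle$ for a continuous map $\Phi$ into a Hilbert space. Let $\nu$ be the law of $Y$, and let $g(Y)=\mathrm E[w\mid Y]$. The expectation on the left equals
$$\mathrm E\big\|\mathrm E[w\,\Phi(Y)\mid U]\big\|^2\ \ge\ \big\|\mathrm E[w\,\Phi(Y)]\big\|^2=\iint g(y)g(y')e^{-b|y-y'|^2}\,d\nu(y)\,d\nu(y').$$
Apply (3) with $P=\nu\otimes\nu$ and $P'=\mathrm{law}(Z_1,Z_2)$. To conclude, note that $\mathrm E\log g(Y)\ge\mathrm E\log w$ by Jensen's inequality. ∎

### 3.3 The mass of a random lens

We first treat lenses in which one of the balls is replaced by a Gaussian weight. For $x=(x_1,\dots,x_k)$ and $b\ge0$, set
$$F_i^b(x)=\int_{A_i(x)}e^{\,b(\delta(x)^2-|z-x_i|^2)}\,d\mu(z),\qquad A_i(x)=\bigcap_{j\ne i}B(x_j,\delta(x)).$$

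**Proposition 5** *Let $b_1,\dots,b_k\ge0$ and $\eta>0$. The set of $x$ such that $F_i^{b_i}(x)\le\eta$ for all $i$ has $\mu^{\otimes k}$-measure at most $\sqrt{2\eta}$ if $k=2$, and at most $2\eta$ if $k\ge3$.*

**Proof** It suffices to treat a bounded measurable subset $E$ of this set, with measure $\alpha>0$. Let $Y=(Y_1,\dots,Y_k)$ have the law $\mu^{\otimes k}$ conditioned on $E$. Its relative entropy is $\log(1/\alpha)$.

Let $s_i$ be the infimum of $I(Z_1;Z_2)$ over the self-couplings of $Y_i$ with $\mathrm E|Z_1-Z_2|^2\le\mathrm E\,\delta(Y)^2$. Proposition 3 gives
$$\min(s_j,s_l)\le\mathrm{KL}\big(\mathrm{law}(Y_j,Y_l)\,\|\,\mu\otimes\mu\big),\qquad j\ne l. \tag{4}$$

Fix $i$, and put $U=(Y_j)_{j\ne i}$. Let $a(U)$ be the $\mu$-measure of the section of $E$ over $U$. The law of $U$ has density $a/\alpha$ with respect to $\mu^{\otimes(k-1)}$, so its relative entropy is
$$\kappa_i=\mathrm E\log a(U)-\log\alpha\ \ge0.$$

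Apply Proposition 4 to $(U,Y_i)$, with $b=b_i$ and
$$w=a(U)^{1/2}\,e^{b_i\delta(Y)^2/2}.$$
After optimizing over the self-couplings that define $s_i$, the right side is at least $\log\alpha+\kappa_i-s_i$.

To bound the left side, write $\delta=\delta(Y)$, and let $\widehat\delta$ be the diameter after $Y_i$ is replaced by $\widehat Y_i$. Since $Y_i$ and $\widehat Y_i$ are exchangeable given $U$,
$$\mathrm E\Big[a(U)\,e^{b_i(\delta^2+\widehat\delta^2)/2-b_i|Y_i-\widehat Y_i|^2}\Big]\le 2\,\mathrm E\Big[a(U)\,\mathbf 1_{\{\widehat\delta\le\delta\}}\,e^{b_i(\delta^2-|Y_i-\widehat Y_i|^2)}\Big].$$
The condition $\widehat\delta\le\delta$ forces $\widehat Y_i\in A_i(Y)$. Given $Y$, the density of $\widehat Y_i$ with respect to $\mu$ is at most $1/a(U)$. The last expression is thus at most $2\,\mathrm EF_i^{b_i}(Y)\le2\eta$. We have shown that
$$\log\alpha+\kappa_i-s_i\le\log(2\eta)\qquad\text{for every }i. \tag{5}$$

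Choose $i$ to minimize $s_i$. If $k=2$, then (4) gives $s_i\le\log(1/\alpha)$, and (5) gives $\alpha^2\le2\eta$. If $k\ge3$, take two distinct indices $j,l$ other than $i$. By (4) and data processing, $s_i\le\min(s_j,s_l)\le\kappa_i$. Then (5) gives $\alpha\le2\eta$. ∎

A second use of log-concavity takes us from Gaussian weights back to balls.

**Theorem 6** *Let $\mu$ have a log-concave density on $\mathbb R^m$. For $\varepsilon>0$, put $T=\max\{4,\log(1/\varepsilon)\}$. Then*
$$\mathrm P(W_2\le\varepsilon)\le C\varepsilon^{1/2}T^{9/2},\qquad\quad \mathrm P(W_k\le\varepsilon)\le C\varepsilon\,T^{2k+1}\quad(k\ge3),$$
*where $C$ depends only on $k$.*

**Proof** We may assume that $\varepsilon\le e^{-4}$, so that $T=\log(1/\varepsilon)$.

*Step 1: a reference scale.* Let $Y,Z,Z'$ be independent with law $\mu$. Put
$$Q=|Z-Y|^2-|Z'-Y|^2,\qquad \sigma=\|Q\|_{L^2}\in(0,\infty).$$
Call a point $y$ *regular* if the law of $|Z-y|^2$ has both of these properties:

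1. some interval of length $4\sigma/\varepsilon$ has mass at least $1-\varepsilon/4$;
2. every interval of length $\sigma\varepsilon^6$ has mass less than $\varepsilon/2$.

The variance of this law, averaged over $y$, is $\sigma^2/2$. By Markov's inequality, it is at most $\sigma^2/\varepsilon$ outside a set of measure $\varepsilon$. Chebyshev's inequality then gives property 1.

If property 2 fails at $y$, then $\mathrm P(|Q|\le\sigma\varepsilon^6\mid Y=y)\ge\varepsilon^2/4$. By (B), the unconditional probability is at most $C\varepsilon^3$. Hence the points that are not regular have measure at most $C\varepsilon$.

*Step 2: a short list of weights.* Let $\mathcal B$ consist of $0$ and the numbers $\sigma^{-1}(1-1/T)^j$, $j\in\mathbb Z$, that lie in $[\varepsilon/(8\sigma),\,\varepsilon^{-6}/\sigma]$. Then $|\mathcal B|\le CT^2$. Put $\eta=e^2T\varepsilon$.

Suppose that $W_k(x)\le\varepsilon$ and that $x_i$ is regular. We claim that $F_i^b(x)\le\eta$ for some $b\in\mathcal B$. If $\mu(A_i(x))\le4\varepsilon$, take $b=0$. Otherwise consider
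$$G(t)=\mu\{z\in A_i(x):|z-x_i|^2\le t\}.$$
This function is continuous and nondecreasing. The pairs $(z,t)$ in its definition form a convex set, so $G$ is log-concave by (A). Moreover, $G(\delta(x)^2)=W_k(x)\le\varepsilon$ and $G(\infty)>4\varepsilon$.

Choose $t_*\ge\delta(x)^2$ with $G(t_*)=\varepsilon$. A supporting line of $\log G$ at $t_*$, with slope $\beta$, gives
$$G(t)\le\varepsilon\, e^{\beta(t-t_*)}\qquad\text{for all }t. \tag{6}$$

We now locate $\beta$. Let $[t_1,t_2]$ be the interval in property 1. Then $G(t_1)\le\varepsilon/4$ and $G(t_2)\ge3\varepsilon$, so $t_1<t_*<t_2$. Evaluating (6) at $t_2$ gives $\beta\ge\varepsilon/(4\sigma)$. Evaluating it at $t_*-1/\beta$ gives
$$G(t_*)-G(t_*-1/\beta)\ge(1-e^{-1})\varepsilon>\varepsilon/2.$$
By property 2, $\beta\le\varepsilon^{-6}/\sigma$.

It follows that some $b\in\mathcal B$ satisfies $1-2/T\le b/\beta\le1-1/T$. Using $\delta(x)^2\le t_*$, Fubini's theorem, (6) and $G\le1$, we obtain
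$$F_i^b(x)\le\int_{\mathbb R}G(t_*+u)\,be^{-bu}\,du\le\int_{\mathbb R}\min(1,\varepsilon e^{\beta u})\,be^{-bu}\,du=\frac{\varepsilon^{b/\beta}}{1-b/\beta}\le\eta .$$
This proves the claim.

*Step 3: conclusion.* Outside a set of measure $Ck\varepsilon$, all $k$ points are regular. By Step 2, the rest of the event $\{W_k\le\varepsilon\}$ is covered by $|\mathcal B|^k\le CT^{2k}$ sets of the form treated in Proposition 5. Adding their measures proves the theorem. ∎

We can now count the bars.

**Theorem 7** *For $N\ge4$ independent points from any log-concave density on $\mathbb R^m$,*
$$\mathrm En_1\le\mathrm Ee_N\le CN^{3/2}L^{9/2},\qquad\quad \mathrm En_r\le CN^rL^{2r+4}\quad(r\ge2).$$
*The constants depend only on $r$.*

**Proof** For $1\le n\le N$,
$$\mathrm E(1-W_k)^n\le\mathrm Ee^{-nW_k}\le\int_0^\infty\mathrm P\big(W_k\le\max(u,1)/n\big)\,e^{-u}\,du .$$
By Theorem 6, this is at most $Cn^{-1/2}L^{9/2}$ for $k=2$, and at most $Cn^{-1}L^{2k+1}$ for $k\ge3$.

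The first assertion follows from $\mathrm Ee_N=\binom N2\mathrm E(1-W_2)^{N-2}$. For the second, use Proposition 2 with $k=r+1$. The harmonic sum contributes one more factor $L$. ∎

**Remark 8** *Log-concavity cannot simply be dropped. Place two centered regular simplices, each with $N$ vertices and squared edge length $2$, in orthogonal subspaces. Vertices of different simplices are at squared distance $2-2/N$. Sample from a sufficiently slight smoothing of the uniform law on the $2N$ vertices. Two points that lie in different simplices, and are alone at their vertices, have an empty lens. Hence $\mathrm En_1\ge cN^2$ for large $N$.*

### 3.4 The role of the covariance matrix

Center $\mu$ and use its principal axes as coordinates. Write $X_i=(s_i,X_i')$, where $s_i$ is the first coordinate, and put
$$R=2(\operatorname{Tr}\Sigma-\theta_1),\qquad\Delta=\max_{i<j}\big||X_i'-X_j'|^2-R\big| .$$
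Comparing the cloud with its first principal axis is the idea behind Theorem 7 of Aromi et al. (2021). Subtracting the constant $R$ from the squared distances keeps this comparison independent of $m$.

**Proposition 9** *For $q\ge L+1$ and $r\ge1$,*
$$\|\Delta\|_{L^q}\le Cq^2\sqrt{\theta_2R},\qquad\|\ell_r\|_{L^q}\le Cq^2\sqrt{\theta_2}.$$

**Proof** Put $v_j=2\theta_{j+1}$ for $j<m$, and $v_m=0$. Write the coordinates of $X_1'-X_2'$ as $\sqrt{v_j}\,\zeta_j$. The vector $\zeta$ is log-concave, with mean zero and identity covariance. Summation by parts gives
$$|X_1'-X_2'|^2=\sum_{j<m}(v_j-v_{j+1})(\zeta_1^2+\dots+\zeta_j^2).$$
The mean is $R$. By (D) and the Cauchy–Schwarz inequality, the standard deviation is at most
$$C\sum_{j<m}(v_j-v_{j+1})\sqrt j\le C\sqrt{v_1R}.$$
Now apply (B). Taking the maximum over fewer than $N^2$ pairs costs a factor of at most $N^{2/q}\le e^2$. This proves the first bound.

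Let $K(t)$ be the complex of the sample at *squared* scale $t$. Let $J(t)$ be the corresponding complex of $s_1,\dots,s_N$, consisting only of vertices when $t<0$. Then
$$K(t)\subset J(t-R+\Delta)\subset K(t+2\Delta).$$
The complex $J(t)$ has no homology in positive degrees. Indeed, the link of its leftmost vertex is empty or a simplex, so the vertices can be removed one at a time without changing that homology.

Hence every bar $[b,d)$ of positive degree satisfies $d^2-b^2\le2\Delta$. Also $b^2\ge R-\Delta$, because $b$ is the length of an edge. If $\Delta\le R/2$, then $d-b\le\Delta/b\le2\Delta/\sqrt R$. Otherwise $(d-b)^2\le2\Delta\le4\Delta^2/R$. Thus $\ell_r\le2\Delta/\sqrt R$ in both cases, and the second bound follows. ∎

**Theorem 10** *For $N\ge4$ independent points from any log-concave density on $\mathbb R^m$, $m\ge2$, and every $1\le p<\infty$,*
$$\mathrm E\|\Lambda_1\|_p\le CN^{3/2}L^{9}\,\theta_2^{\frac{p+1}{2p}},\qquad\quad\mathrm E\|\Lambda_r\|_p\le CN^{r}L^{2r+8}\,\theta_2^{\frac{p+1}{2p}}\quad(r\ge2).$$
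*The constants depend only on $r$.*

**Proof** Let $q=L+1$, with conjugate exponent $q'$. Since $n_r\le N^{r+1}$,
$$\|n_r\|_{L^{q'}}\le N^{(r+1)/q}(\mathrm En_r)^{1/q'}\le C(1+\mathrm En_r).$$
By (1), Hölder's inequality and Proposition 9,
$$\mathrm E\|\Lambda_r\|_p\le C(1+\mathrm En_r)\,L^4\,\theta_2^{\frac{p+1}{2p}}. \tag{7}$$
It remains to insert Theorem 7. ∎

A dominant first eigenvalue also lowers the bound on the number of loops. The relevant measure of the thickness of the cloud is
$$\omega=\min\Big\{1,\ \frac{\big(\theta_2(\operatorname{Tr}\Sigma-\theta_1)\big)^{1/4}}{\theta_1^{1/2}}\Big\}.$$

**Theorem 11** *Under the assumptions of Theorem 10,*
$$\mathrm En_1\le CN(1+N\omega)^{1/2}L^5,\qquad\mathrm E\|\Lambda_1\|_p\le CN(1+N\omega)^{1/2}L^9\,\theta_2^{\frac{p+1}{2p}} .$$

**Proof** By (7), it suffices to bound $\mathrm Ee_N$. By Theorem 7, we may assume that $\omega<1$. Proposition 9 and Markov's inequality give $\mathrm P(\Delta>h^2)\le N^{-2}$ for $h=CL\omega\sqrt{\theta_1}$. This exceptional event contributes at most one to $\mathrm Ee_N$.

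Consider first the pairs whose first coordinates differ by at most $2h$. Each lies in one of the slabs $\{2jh\le s\le2jh+4h\}$, $j\in\mathbb Z$. The masses $\mu_j$ of these slabs sum to $2$, and $\mu_j\le CL\omega$ by (E).

A pair with an empty lens still has an empty lens within the subsample in its slab. Given its size $N_j$, that subsample is independent with a common log-concave density. Moreover,
$$\mathrm EN_j^{3/2}\le(\mathrm EN_j\cdot\mathrm EN_j^2)^{1/2}\le N\mu_j(1+N\mu_j)^{1/2}.$$
By Theorem 7, these pairs contribute at most $CN(1+N\omega)^{1/2}L^5$.

Next, suppose that a pair has first coordinates $s,s'$ with $g=|s-s'|>2h$, and that $\Delta\le h^2$. Any sample point whose first coordinate is in the middle third between $s$ and $s'$ lies in the lens, because
$$\tfrac49g^2+R+h^2<g^2+R-h^2 .$$
Let $\varphi$ be the density of the first coordinate. By log-concavity, this middle third has mass at least $\frac g3\min(\varphi(s),\varphi(s'))$. Put $\varepsilon=4L/N$. By (E), the probability that the mass is at most $\varepsilon$ is at most
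$$2\int\min\big(\varphi(s),\,6\varepsilon\theta_1^{-1/2}\big)\,ds\le CL^2/N,$$
as one sees by splitting the integral at $|s|=L\sqrt{\theta_1}$. If the mass exceeds $\varepsilon$, the middle third is empty with probability at most $N^{-2}$. These pairs therefore contribute at most $CNL^2$. ∎

**Remark 12** *For unit variances and a common correlation $0\le\rho<1$, we have*
$$\theta_2=1-\rho,\qquad\omega^2=\min\Big\{1,\frac{(1-\rho)\sqrt{m-1}}{1+(m-1)\rho}\Big\}.$$
*Theorem 11 thus quantifies, for log-concave data in any dimension, the suppression of loops by correlation that Aromi et al. (2021) observed.*

*In contrast with their Remark 10, the eigenvalue $\theta_2$ cannot be replaced by $\theta_3$ in the bound for Vietoris–Rips cavities. Six points close to a planar regular hexagon of side one have a bar of degree two close to $[\sqrt3,2)$.*

## 4. Extremal examples

Inner products of random unit vectors in high dimension are nearly independent; see, for example, Devroye et al. (2011). We combine this with the face count used by Kahle (2009) for random clique complexes.

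**Theorem 13** *Fix $r\ge1$. Let $N$ be sufficiently large, let $m\ge L^4$, and let $1\le p<\infty$.*

*(a) For the uniform distribution on $B(0,\sqrt m)\subset\mathbb R^m$, whose covariance matrix is $\frac m{m+2}$ times the identity,*
$$\mathrm En_r\ge cN^{r/2+1},\qquad\mathrm E\|\Lambda_r\|_p\ge cN^{r/2+1}L^{-1}.$$

*(b) Let $L^3/N\le a\le1$. For the uniform distribution on the product of this ball with a segment of length $m^{1/4}/a$, we have $ca\le\omega\le Ca$, $\theta_2\le1$, and*
$$\mathrm En_1\ge cN(Na)^{1/2}L^{-5/4},\qquad\mathrm E\|\Lambda_1\|_p\ge cN(Na)^{1/2}L^{-9/4}.$$

**Proof** Take $k\le r+2$ independent points of the ball. Write $X_i=R_iU_i$ with $|U_i|=1$, and set $g_{ij}=\sqrt m\,\langle U_i,U_j\rangle$. We have
$$\mathrm P(R_i^2<m-t)\le e^{-t/2},\qquad\mathrm P(|g_{ij}|>t)\le2e^{-t^2/2}.$$
Outside an event of probability $O(N^{-r-2})$, all the numbers $m-R_i^2$ and $g_{ij}^2$ are therefore at most $2(r+2)L$. In that case,
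$$|X_i-X_j|^2=2m-2\sqrt m\,\big(g_{ij}+O(1/L)\big). \tag{8}$$

The Gram matrix $\Gamma$ of the $U_i$ has density proportional to $(\det\Gamma)^{(m-k-1)/2}$ (Muirhead, 1982, Section 5.1). On the box $g_{ij}^2\le2(r+2)L$, the logarithm of this expression is
$$-\tfrac12\sum_{i<j}g_{ij}^2+O(L^{3/2}m^{-1/2}).$$
The error tends to zero, and the box has probability $1-o(1)$. Hence, on the box, the density of $(g_{ij})_{i<j}$ is $1+o(1)$ times that of independent standard normal variables.

Let $\Psi$ be the upper tail of the standard normal law. We use the bounds $u\le-\Psi'(u)/\Psi(u)\le2u$, valid for $u\ge1$. They show that the error in (8) changes $\Psi(u)$ by a factor $1+o(1)$ when $2\le u\le C\sqrt L$.

Let $f_j(u)$ be the number of $j$-simplices at squared scale $2m-2\sqrt m\,u$. For a number $q$ to be chosen, define $u'<u$ by $\Psi(u)=q$ and $\Psi(u')=2q$. In both cases below, $2\le u'<u\le C\sqrt L$. Then $u-u'\ge c/\sqrt L$, and the two corresponding unsquared scales also differ by at least $c/\sqrt L$.

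The space of $r$-cycles at the smaller scale has dimension at least $f_r(u)-f_{r-1}(u)$. The space of $r$-boundaries at the larger scale has dimension at most $f_{r+1}(u')$. So the number of bars containing both scales is at least
$$f_r(u)-f_{r-1}(u)-f_{r+1}(u'). \tag{9}$$
By (2), it remains to bound the expectation of (9) from below.

*(a)* Take $q=c_0N^{-1/(r+1)}$. For $k\le r+2$, the comparison above gives
$$\mathrm Ef_{k-1}(u)=(1+o(1))\binom Nk q^{\binom k2}+O(1),$$
and the same formula holds at $u'$ with $2q$ in place of $q$. Thus $\mathrm Ef_r(u)$ has order $N^{r/2+1}$, and
$$\frac{\mathrm Ef_{r-1}(u)}{\mathrm Ef_r(u)}\le\frac C{Nq^r}\longrightarrow0,\qquad\frac{\mathrm Ef_{r+1}(u')}{\mathrm Ef_r(u)}\le CNq^{r+1}=Cc_0^{r+1}.$$
A sufficiently small $c_0$ proves the assertion.

*(b)* Here $\theta_1=\sqrt m/(12a^2)$, and the other $m$ eigenvalues equal $m/(m+2)$. This gives the assertions on $\omega$ and $\theta_2$. Take $r=1$ and $q=(Na)^{-1/2}/L$.

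The coordinate $s$ along the segment raises the threshold for $g_{ij}$ by $x_{ij}=(s_i-s_j)^2/(2\sqrt m)$. With probability at least $aL^{-1/4}$ we have $x_{ij}\le L^{-1/2}$, and then $\Psi(u+x_{ij})\ge cq$. Hence
$$\mathrm Ef_1(u)\ge cN^2aqL^{-1/4}=cN(Na)^{1/2}L^{-5/4}.$$
On the other hand, $\Psi(u'+x)\le2qe^{-x}$ for $x\ge0$, and $\mathrm Ee^{-x_{12}-x_{13}}\le Ca^2$. Therefore
$$\mathrm Ef_2(u')\le CN^3a^2q^3=CN(Na)^{1/2}L^{-3}.$$
Finally, $f_0=N\le N(Na)^{1/2}L^{-3/2}$. The first term of (9) dominates, which completes the proof. ∎

Theorems 7, 10 and 13 together determine the worst case. For the normalization by the trace, take $m=\lceil L^4\rceil$ in Theorem 13(a), so that $\operatorname{Tr}\Sigma\le m$, and use $\theta_2\le\operatorname{Tr}\Sigma$ for the upper bound.

**Corollary 14** *Let $r\in\{1,2\}$ and $1\le p<\infty$. Take suprema over all dimensions $m\ge2$ and all log-concave densities on $\mathbb R^m$. For large $N$, each of*
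$$\sup\ \mathrm En_r,\qquad\sup\ \frac{\mathrm E\|\Lambda_r\|_p}{\theta_2^{(p+1)/2p}},\qquad\sup\ \frac{\mathrm E\|\Lambda_r\|_p}{(\operatorname{Tr}\Sigma)^{(p+1)/2p}}$$
*lies between $N^{r/2+1}(\log N)^{-C}$ and $N^{r/2+1}(\log N)^{C}$, with $C$ absolute.*

## 5. Concluding remarks

For log-concave distributions, the exponential factors in the bounds of Aromi et al. (2021) for loops can be replaced by $N^{3/2}$, up to logarithms, and by no smaller power of $N$. This holds simultaneously in all dimensions. Theorem 13(b) shows that the improvement due to a dominant principal component also has the correct order, up to logarithms, in the range of $\omega$ that it covers. The same results give the optimal dimension-free exponent for the expected size of the relative neighborhood graph of a log-concave sample.

Several questions remain open. We have not optimized the powers of $\log N$. For $r\ge3$, our bounds place the worst-case exponent between $r/2+1$ and $r$, and we conjecture that the lower value is correct. Our upper bounds do not increase with a common correlation, but we have not proved that the mean norm itself is monotone. Finally, the proofs use independence and log-concavity, so they do not cover serially dependent or heavy-tailed financial returns.
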